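# Sharp Limits on Unpaired Alignment for RCT-Based Treatment Effect Estimation Under Gaussian Embedding Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) and an observational study (OS) often record different covariates. One way to combine them for conditional average treatment effect (CATE) estimation is to align a trial encoder with an OS embedding, without paired records. We determine how much $N$ OS records can contribute to this step. We assume that the embedding has fixed dimension $d$ and is a sub-Gaussian function of the trial covariates plus Gaussian noise. Shared covariates act on it through a known shift and $J$ strata, and the rest of the OS distribution, including its outcome model, is known.

For bounded outcomes and arbitrary encoders, any estimator can give up the OS records in exchange for $m$ more trial units, at additional risk $O(J(\log N)^{d+1}/m+1/N)$. For linear encoders with $p$ parameters, isotropic sub-Gaussian features and a Gaussian linear outcome, the OS removes a fraction $O(J(\log N)^d/p)$ of the minimax risk when the trial size is of order $p$ and $N$ exceeds both. Explicit examples show that both exponents are sharp. In the linear model, any fixed percentage improvement therefore requires $N\ge\exp\{c(p/J)^{1/d}\}$, even when the OS distribution identifies the encoder.

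## 1 Introduction

Individualized treatment decisions depend on the CATE,
$$
\tau^r(x)=\mathbb E[Y(1)-Y(-1)\mid X^r=x,\ S=r],
$$
where $S=r$ denotes the trial population. Randomization identifies this function, but trials are often too small to estimate it well. A large OS can help, provided that its models can be evaluated on trial participants.

Asiaee and Pal (2026a) study the case in which the two sources share only some covariates. Their method, CALM, first fits an encoder and an outcome model on the OS. It then trains a second encoder to place trial participants in the same embedding space.

**The unpaired alignment problem.** No participant has both sets of covariates. The trial encoder must therefore be learned from trial outcomes and from the *distribution* of OS embeddings given the shared covariates. The CALM risk bound takes the resulting alignment error as an input. It leaves open how much of the encoder the OS can supply.

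**Identifiability does not settle the question.** If the trial features are standard Gaussian, all unit linear projections have the same law, and distribution matching cannot tell them apart. This obstruction disappears for suitable non-Gaussian features. One might hope that a large OS then does most of the work. A lower bound that addresses this hope must hold for each covariate distribution, including the most favourable one.

**Our contribution: the value of the OS for alignment.** We work with a sub-Gaussian embedding of fixed dimension $d$, observed with Gaussian noise, and $J$ shared-covariate strata. All other features of the OS distribution are given to the analyst (Assumptions 2 and 3). Our results are:

1. **Arbitrary encoders.** For bounded outcomes, every estimator can be imitated without OS records. The cost is that of fitting $O(J(\log N)^{d+1})$ extra parameters on additional trial units, plus $O(1/N)$ (Theorem 1).
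2. **Linear encoders.** In a Gaussian linear outcome model with $p$ encoder parameters, $n$ trial units and $N\ge\max(n,p)$, the OS lowers the minimax risk by a fraction at most $C(K/p)\log(2+\min\{n/p,p/K\})$, where $K=J(\log N)^d$. This holds for every isotropic sub-Gaussian feature distribution (Theorem 3).
3. **Matching examples.** The exponents $d+1$ and $d$ are both attained (Theorems 2 and 4). For fixed $J$, the most favourable linear models begin to benefit by a constant fraction at $N=\exp\{\Theta(p^{1/d})\}$ (Corollary 5).

**Relation to CALM.** Asiaee and Pal (2026a, Corollary 2) identify small $d$ as a condition that favours embedding over imputation. Our results show that small $d$ also limits what the OS can teach about the trial encoder, whichever alignment loss is used. They do not limit the benefit of borrowing the outcome model or the shared-covariate regression, because our benchmark receives both for free.

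## 2 Related Work

CALM builds on the calibration method of Asiaee et al. (2025) and its imputation-based extension by Pal et al. (2026). Bica and van der Schaar (2022) also transfer treatment effect models between feature spaces. The closest limit on borrowing in this line is due to Asiaee and Pal (2026b). They show, for fixed encoders, that a prior on observational bias caps the information in OS treatment contrasts. Our limit concerns learning the encoder and persists without confounding.

Identifiability of unpaired alignment is studied by Sturma et al. (2023), Timilsina et al. (2024) and Syrota et al. (2026). The last of these proves generic identifiability and consistency in a manifold model, without a rate.

For $d=J=1$, our linear model includes unmatched regression with Gaussian noise (Azadkia and Balabdaoui, 2024). Balabdaoui and Chen (2026) compute the asymptotic gain of a likelihood estimator that combines matched and unmatched samples, with fixed dimension and proportional sample sizes. Theorem 3 bounds the gain of all estimators in finite samples and growing dimension. Related moment methods appear in uncoupled isotonic regression (Rigollet and Weed, 2019) and shuffled Gaussian regression (Gong et al., 2026), neither of which has a paired sample.

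The proofs use several known tools:

- Moment matching for Gaussian mixtures, and their entropy of order $\log^{d+1}(1/\epsilon)$, are established ideas (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020; Wu and Yang, 2020). Lemma 6 is a version suited to our model.
- Theorem 1 combines that lemma with the progressive mixture rule (Yang, 2000; Catoni, 2004; Juditsky et al., 2008).
- Gaussian priors for sharp minimax regression go back to Pinsker (1980). Our benchmark $\Phi^*$ is the functional studied by Pathak et al. (2024).
- Theorem 3 uses the Gaussian waist inequality (Gromov, 2003; Klartag, 2017) and a coupling comparison in the spirit of Polyanskiy and Wu (2016).

## 3 Problem Setup and Background

### 3.1 Notation and Data Structure

Covariates are shared ($Z$), trial-only ($U$) or OS-only ($V$). The RCT provides $n$ independent copies of $(X,A,Y)$, where $X=X^r=(U,Z)$ and $A\in\{-1,1\}$. Independently, the OS provides $N$ independent copies of $(Z,V,A,Y)$. The OS embedding is $H=\phi^o(Z,V)\in\mathbb R^d$.

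Let $\pi_a(x)$ be the trial propensity and $\mu^r_a(x)$ the trial outcome mean in arm $a$. The loss is $\Delta_2^2(f,g)=\mathbb E[(f(X)-g(X))^2\mid S=r]$.

We write $[J]=\{1,\dots,J\}$, $e_1$ for the first coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $c,C$ may change between occurrences. They depend only on $d$ and the quantities $s,\kappa,\sigma_0$ introduced below.

### 3.2 Pseudo-Outcomes and the CALM Pipeline

For any augmentation $f$, the pseudo-outcome $A(Y-f(X))/\pi_A(X)$ has conditional mean $\tau^r(X)$. Its variance is minimized by the counterfactual mean outcome (CMO), $\tilde\mu^r=\sum_a\pi_{-a}\mu_a^r$ (Asiaee et al., 2025). When $\pi_a=1/2$, the excess variance from using $f$ is $4\Delta_2^2(f,\tilde\mu^r)$.

CALM obtains an augmentation and a preliminary CATE by composing calibrated OS outcome models with a trial encoder $\phi^r$. Its kernel, contrastive, adversarial and conditional-mean alignment losses all use the OS through the pairs $(Z,H)$.

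## 4 Replacing the Observational Study by Simulation

### 4.1 Core Idea

Gaussian noise erases fine detail in the distribution of an embedding. At the resolution of $N$ records, that distribution is determined by $O(J(\log N)^d)$ truncated moments. Discretizing these moments gives a list of all distinguishable observational studies. An analyst can simulate each one and let the trial combine the resulting estimates.

### 4.2 Assumptions

**Assumption 1 (Randomization).** In the RCT, $Y=Y(A)$ and treatment is independent of the potential outcomes given $X$. The propensities are known and satisfy $\pi_a(X)\ge\rho>0$.

**Assumption 2 (Noisy embedding).** In the OS population, where $U$ exists but is unrecorded,
$$
H=h_0(Z)+\phi(X)+sG,\qquad \mathbb E\exp(\|\phi(X)\|^2/\kappa^2)\le2. \tag{1}
$$
Here $s>0$, and $G\sim\mathcal N(0,I_d)$ is independent of $X$. The conditional law of $\phi(X)$ given $Z$ depends on $Z$ only through a stratum label $j(Z)\in[J]$.

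The ideal trial encoder is $\phi^r=h_0+\phi$. If (1) also holds in the trial, its alignment error in the sense of CALM is $r_\phi^2=ds^2$. Thus $s>0$ says that the trial covariates do not determine the OS embedding.

The shared covariates may be continuous. For example, jointly Gaussian covariates with linear $\phi^o$ and nonsingular $\operatorname{Cov}(H\mid X)$ satisfy Assumption 2 with $J=1$, after a linear change of embedding coordinates.

**Assumption 3 (Known OS components).** The objects $\phi^o,h_0,s,\kappa,j(\cdot)$, the OS law of $Z$, and the conditional law of an OS record given $(Z,H)$ are fixed and known.

This assumption isolates alignment: the only unknown part of the OS distribution is the law of $\phi(X)$ in each stratum. The known conditional law may involve arbitrary confounding. For procedures that use the OS only through $(Z,H)$, one may regard that pair as the whole record.

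### 4.3 The Simulation Algorithm

Choose OS laws $P_1,\dots,P_M$ allowed by Assumptions 2 and 3, such that every allowed law is within total variation distance $N^{-2}$ of one of them. For $N\ge\max(3,J)$, Lemma 6 provides a list with $\log M\le CJ(\log N)^{d+1}$.

**Algorithm 1.** The inputs are $n+m$ trial units and an estimator $\hat\tau$ designed for $n$ trial units and $N$ OS records.

1. For each $k\in[M]$, simulate $N$ records from $P_k$.
2. Apply $\hat\tau$ to these records and the first $n$ trial units. Clip the result to $[-2,2]$ and call it $\hat\tau_k$.
3. On the remaining units, indexed by $t\in[m]$, form $\tilde Y_t=A_tY_t/\pi_{A_t}(X_t)$. Let $f_t$ be the average of the $\hat\tau_k$ with weights proportional to $\exp\{-\frac{\rho^2}{8}\sum_{i<t}(\tilde Y_i-\hat\tau_k(X_i))^2\}$.
4. Return $\tilde\tau=m^{-1}\sum_{t=1}^m f_t$.

The algorithm is a device for comparing risks and is not intended for computation.

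## 5 Theoretical Analysis

We first treat arbitrary encoders and then obtain a sharper limit for linear ones. All proofs are in Appendix A.

### 5.1 Risk Bound for Arbitrary Encoders

**Theorem 1 (The OS can be simulated).** *Suppose Assumptions 1–3 hold, $|Y|\le1$ in the RCT, and $N\ge\max(3,J)$. For every $n\ge0$, $m\ge1$ and estimator $\hat\tau$, Algorithm 1 satisfies*
$$
\mathbb E\Delta_2^2(\tilde\tau,\tau^r)\le \mathbb E\Delta_2^2(\hat\tau,\tau^r)+\frac{CJ(\log N)^{d+1}}{\rho^2m}+\frac{16}{N}. \tag{2}
$$

**Interpretation.** The comparison holds at each data-generating distribution. It places no restriction on the encoder class and assumes no relation between the trial and OS populations. Taking $m=\lceil\epsilon n\rceil$ shows that enlarging the trial by a fraction $\epsilon$ replaces the OS, up to an error of order $J(\log N)^{d+1}/(\rho^2\epsilon n)+1/N$.

**Theorem 2 (The exponent $d+1$ is sharp).** *Fix $d\ge1$ and $s>0$. There are $c,C>0$ such that the following holds for all $N\ge C$, $J\le N^c$ and $m\ge1$. There exist a finite family of distributions satisfying the conditions of Theorem 1, with $\kappa=7$ and $\rho=1/2$, and an estimator $\hat\tau$ that uses only the $N$ OS records, for which*
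$$
\inf_{\tilde\tau}\max\mathbb E\Delta_2^2(\tilde\tau,\tau^r)\ \ge\ \max\mathbb E\Delta_2^2(\hat\tau,\tau^r)+c\min\Big\{1,\frac{J(\log N)^{d+1}}m\Big\}.
$$
*The maxima are over the family. The infimum is over estimators that use $m$ trial units and no OS records.*

### 5.2 Specialization to Linear Encoders

The example behind Theorem 2 stores order $\log N$ bits in each Fourier coefficient that the OS can estimate. For a linear encoder this factor disappears from the threshold. We can also compare minimax risks at the same trial size.

**Assumption 4 (Linear model).** The law of $X$ is known and common to both populations. The encoder belongs to a known family $\{\phi_\theta:\theta\in\mathbb R^p,\ \|\theta\|\le1\}$ whose members satisfy Assumptions 2 and 3 with the same known components. For each $x$, the map $\theta\mapsto\phi_\theta(x)$ is continuous, and its first coordinate is $\phi_{0,1}(x)+\theta^\top w(x)$. The features satisfy
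$$
\mathbb E[w(X)w(X)^\top]=I_p,\qquad \mathbb E\exp\{(u^\top w(X))^2/\kappa^2\}\le2\quad\text{for all }\|u\|=1.
$$
In the RCT, $A$ is an independent fair sign, the unobserved $H$ follows (1), and
$$
Y=b_AH_1+\sigma_0G'.
$$
Here $G'$ is an independent standard normal variable and $\sigma_0\ge0$ is known. The known outcome head is either effect-modifying ($b_a=a$) or prognostic ($b_a=1$).

Define the minimax risk and the relative gain from the OS by
$$
R(n,N)=\inf_{\hat\theta}\sup_{\|\theta\|\le1}\mathbb E\|\hat\theta-\theta\|^2,\qquad \Gamma(n,N)=1-\frac{R(n,N)}{R(n,0)}.
$$
Projecting an estimator onto the affine model in $L^2$ shows that $4R(n,N)$ is the minimax CATE risk under the effect-modifying head. Under the prognostic head, it is the minimax excess pseudo-outcome variance of a learned augmentation.

**Theorem 3 (Limit for every feature distribution).** *Suppose Assumption 4 holds, $n\ge1$ and $N\ge\max(n,p,3)$. With $K=J(\log N)^d$,*
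$$
\Gamma(n,N)\le C\,\frac Kp\,\log\Big(2+\min\Big\{\frac np,\frac pK\Big\}\Big). \tag{3}
$$

**Interpretation.** When $K=o(p)$, the OS improves neither the minimax rate nor its leading constant. When $n=O(p)$, the relative gain is at most of order $K/p$, as if the OS had supplied $O(K)$ of the $p$ parameters. This holds even with an exactly sufficient embedding and no outcome shift.

**Theorem 4 (The exponent $d$ is sharp).** *Fix $d\ge1$, $s>0$ and $\sigma_0\ge0$. There are $c,C>0$ such that, for all $N\ge C$, $p\ge C$ and $J\le N^c$, some model satisfying Assumption 4 with $\kappa=7$ has both of the following properties, where $K=J(\log N)^d$.*

*(a) For all $Cp\le n\le N^c$, we have $\Gamma(n,N)\ge c\min\{1,K/p\}$.*

*(b) If $p\le cK$, the OS distribution identifies $\theta$ and $R(0,N)\le N^{-1/2}$. In that case $\Gamma(n,N)\ge1/2$ for all $1\le n\le N^c$.*

**Corollary 5 (OS size needed for alignment).**

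*(a) Under the conditions of Theorem 3, a gain $\Gamma(n,N)\ge\gamma>0$ requires $N\ge\exp\{c_\gamma(p/J)^{1/d}\}$.*

*(b) For fixed $J$ and large $p$, take $N=\lceil\exp\{C(p/J)^{1/d}\}\rceil$. Some model satisfying Assumption 4 with $\kappa=7$ then has $\Gamma(n,N)\ge1/2$ for all $1\le n\le N^c$.*

*(c) Let $p\ge C$, $Cp\le n\le C'p$ and $N\ge\max(n,J)^C$. Over models satisfying Assumption 4 with $\kappa=7$,*
$$
\sup\Gamma(n,N)\asymp\min\Big\{1,\frac{J(\log N)^d}{p}\Big\},
$$
*with constants that may also depend on $C'$.*

For a scalar embedding and one stratum, the OS must thus be exponentially large in the number of encoder parameters. The condition $s>0$ is needed: for $s=0$, polynomially many records can suffice (see the remark ending Appendix A).

## 6 Conclusion

Under Gaussian embedding noise, with fixed $d$ and $J$ and the other OS components known, unpaired alignment supplies only polylogarithmically many parameters. The sharp exponent is $d+1$ for arbitrary encoders and $d$ for linear ones. Shared covariates are more effective than extra records in the examples, since the value of the OS grows linearly in the number of informative strata.

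The results have three limitations. First, the constants depend on $d$ and $\kappa/s$, so the bounds give no numerical prediction for the CALM simulations with ten trial-only covariates. Second, when $K\ll p$, the linear bounds match up to constants only for $n\asymp p$. A logarithmic gap remains for $p\ll n\le N^c$, and we give no matching example for $n\ll p$. Third, the examples are designed to favour alignment, and typical distributions may yield less.

## Appendix A: Proofs

We repeatedly use the Donsker–Varadhan inequality, $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

### A.1 Summarizing and Simulating the OS

**Lemma 6 (Moment summary).** *Under Assumptions 2 and 3, with $N\ge3$, there are at most $C(\log N)^d$ bounded continuous functions $f_\alpha$ on $\mathbb R^d$ with the following property. For an allowed OS law $P$, put $F(P)=\big(\mathbb E[\mathbf 1\{j(Z)=j\}f_\alpha(\phi(X))]\big)_{j,\alpha}$. Then*
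$$
\|F(P)\|\le N^C,\qquad 2\,\mathrm{TV}(P,P')\le\sqrt J\,\|F(P)-F(P')\|+N^{-2}. \tag{4}
$$
*If $J\le N$, the allowed laws have an $N^{-2}$-net in total variation of log-cardinality at most $CJ(\log N)^{d+1}$.*

*Proof.* Set $t^2=\kappa^2\log(16N^2)$, so that $\mathbb P(\|\phi(X)\|>t)\le1/(8N^2)$. Let $\chi:\mathbb R^d\to[0,1]$ be continuous, equal to 1 for $\|x\|\le t$ and to 0 for $\|x\|\ge2t$. For multi-indices with $|\alpha|\le L$, define
$$
f_\alpha(x)=\frac{\chi(x)x^\alpha}{s^{|\alpha|}\sqrt{\alpha!}},\qquad L=\big\lceil\max\{4e^2t^2/s^2,\ \log(16N^4)\}\big\rceil.
$$
There are at most $(L+1)^d\le C(\log N)^d$ such functions. Since $\sum_\alpha f_\alpha(x)^2\le e^{4t^2/s^2}$, we have $\|F(P)\|\le N^C$.

Let $\nu_j(dx)=\mathbb P(j(Z)=j,\phi(X)\in dx)$, and define $\nu'_j$ from $P'$ in the same way. Write $\varphi_s$ for the $\mathcal N(0,s^2I_d)$ density and $\delta_j=\chi\cdot(\nu_j-\nu'_j)$. Assumptions 2 and 3 give
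$$
2\,\mathrm{TV}(P,P')\le\sum_j\|(\nu_j-\nu_j')*\varphi_s\|_1\le\sum_j\|\delta_j*\varphi_s\|_1+\frac1{4N^2}.
$$
By Cauchy–Schwarz and a Gaussian integral,
$$
\|\delta_j*\varphi_s\|_1^2\le\int\frac{(\delta_j*\varphi_s)^2}{\varphi_s}=\iint e^{x^\top x'/s^2}\,\delta_j(dx)\delta_j(dx').
$$
Expand the exponential. The terms of order at most $L$ contribute $\|F_j(P)-F_j(P')\|^2$, where $F_j$ is the block for stratum $j$. On the support of $\chi$, the remainder of the series is at most
$$
\sum_{k>L}\Big(\frac{4et^2}{s^2k}\Big)^k\le e^{-L}\le\frac1{16N^4}
$$
in absolute value. Hence $\|\delta_j*\varphi_s\|_1\le\|F_j(P)-F_j(P')\|+|\delta_j|(\mathbb R^d)/(4N^2)$. Summing over $j$ and using $\sum_j|\delta_j|(\mathbb R^d)\le2$ proves (4).

Finally, take a maximal family of allowed laws whose summaries are $N^{-3}$-separated. By (4) it is an $N^{-2}$-net. A volume comparison bounds its size by $(1+2N^{C+3})^{\dim F}$. ∎

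*Proof of Theorem 1.* Clipping cannot increase the loss, and the clipped loss is at most 16. For some $k$, the simulated sample is within total variation distance $1/N$ of the real one. For that $k$,
$$
\mathbb E\Delta_2^2(\hat\tau_k,\tau^r)\le\mathbb E\Delta_2^2(\hat\tau,\tau^r)+16/N.
$$

All predictions and pseudo-outcomes lie in $[-1/\rho,1/\rho]$, because $\rho\le1/2$. For $y$ in that interval, $u\mapsto\exp\{-\rho^2(y-u)^2/8\}$ is concave on it. At step $t$, the sum of the unnormalized weights is therefore multiplied by at most $\exp\{-\rho^2(\tilde Y_t-f_t(X_t))^2/8\}$. Telescoping gives
$$
\sum_t(\tilde Y_t-f_t(X_t))^2\le\sum_t(\tilde Y_t-\hat\tau_k(X_t))^2+8\rho^{-2}\log M.
$$
Both $f_t$ and $\hat\tau_k$ are independent of unit $t$, and $\mathbb E[\tilde Y_t\mid X_t]=\tau^r(X_t)$. Take expectations, cancel the common noise variance, and apply Jensen's inequality to $\tilde\tau$. Lemma 6 then gives (2). ∎

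### A.2 The Linear Lower Bound

Under Assumption 4, put $y_i=b_{A_i}Y_i-h_{0,1}(Z_i)-\phi_{0,1}(X_i)$, and let $W$ have rows $w(X_i)^\top$. Given the trial covariates and treatments,
$$
y\sim\mathcal N(W\theta,\sigma^2I_n),\qquad\sigma^2=s^2+\sigma_0^2.
$$
Thus $(W,y)$ is sufficient for the trial. Write $\mathsf S=W^\top W/\sigma^2$. Under a prior $\mathcal N(0,\Omega)$, the posterior is $\mathcal N(\Lambda_\Omega y,\Sigma_\Omega)$, where
$$
\Lambda_\Omega=\Omega W^\top(\sigma^2I+W\Omega W^\top)^{-1},\qquad\Sigma_\Omega=(I-\Lambda_\Omega W)\Omega.
$$
For invertible $\Omega$, we have $\Sigma_\Omega=(\Omega^{-1}+\mathsf S)^{-1}$ and $\Lambda_\Omega=\Sigma_\Omega W^\top/\sigma^2$. The risk of $\Lambda_\Omega y$ at $\theta$ is
$$
Q_\Omega(\theta)=\theta^\top B_\Omega\theta+v_\Omega,
$$
with $B_\Omega=\mathbb E(I-\Lambda_\Omega W)^\top(I-\Lambda_\Omega W)$ and $v_\Omega=\sigma^2\mathbb E\|\Lambda_\Omega\|_F^2$. The Bayes risk is
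$$
\Phi(\Omega)=\mathbb E\operatorname{tr}\Sigma_\Omega=\operatorname{tr}(B_\Omega\Omega)+v_\Omega.
$$
This function is continuous. Let $\Omega^*$ maximize it over positive semidefinite matrices of trace one, and write $\Phi^*=\Phi(\Omega^*)$ and $\Sigma^*=\Sigma_{\Omega^*}$.

For independent isotropic sub-Gaussian rows, the smallest singular value of $W$ is at least $\sqrt n-C\sqrt p-t$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). Also $\Sigma_\Omega\preceq\Omega$, and $\Sigma_\Omega\preceq\mathsf S^{-1}$ when $\mathsf S$ is invertible. Taking $t=\sqrt n/4$, we obtain a constant $C_0$ such that
$$
\mathbb E\|\Sigma_\Omega\|^2\le C/n^2\qquad\text{if } n\ge C_0p\text{ and }\|\Omega\|\le1. \tag{5}
$$

**Lemma 7 (The least favourable Gaussian prior).** *Let $n\ge1$.*

*(a) $Q_{\Omega^*}\le\Phi^*$ on the unit ball, with equality at unit vectors in the range of $\Omega^*$. In particular, $R(n,0)\le\Phi^*$.*

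*(b) $\Phi^*\ge p/(p+n/\sigma^2)$.*

*(c) $\|\Omega^*\|\le C/p$ and $\mathbb E\|\Sigma^*\|^2\le C/(n+p)^2$.*

*Proof.* (a) For a unit vector $u$ and $0<t<1$, let $\Omega_t=(1-t)\Omega^*+tuu^\top$. Bayes optimality under $\Omega^*$ gives
$$
\Phi^*\ge\Phi(\Omega_t)=(1-t)\{\operatorname{tr}(B_{\Omega_t}\Omega^*)+v_{\Omega_t}\}+tQ_{\Omega_t}(u)\ge(1-t)\Phi^*+tQ_{\Omega_t}(u).
$$
So $Q_{\Omega_t}(u)\le\Phi^*$, and Fatou's lemma yields $Q_{\Omega^*}(u)\le\Phi^*$. Thus $0\preceq B_{\Omega^*}\preceq\lambda I$, where $\lambda=\Phi^*-v_{\Omega^*}=\operatorname{tr}(B_{\Omega^*}\Omega^*)$. This forces $B_{\Omega^*}\Omega^*=\lambda\Omega^*$, which proves (a).

(b) Apply Jensen's inequality to $\Phi(I/p)=\mathbb E\operatorname{tr}(pI+\mathsf S)^{-1}$.

(c) We have
$$
\lambda(\Omega^*)^2=\Omega^*B_{\Omega^*}\Omega^*=\mathbb E(\Sigma^*)^2\succeq(\mathbb E\Sigma^*)^2. \tag{6}
$$
The square root is operator monotone, so taking square roots and traces gives $\sqrt\lambda\ge\Phi^*$. Let $\omega=\|\Omega^*\|$, with unit eigenvector $u$. If $n\ge C_0p$, then (5), (6) and (b) give $\omega\le C/(n\Phi^*)\le C/p$.

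Suppose $n<C_0p$, and draw $\theta\sim\mathcal N(0,\Omega^*)$. The statistic $u^\top W^\top y/n$ is unbiased for $u^\top\theta$ given $\theta$. The fourth moments of the features are bounded and $\mathbb E\|\theta\|^2=1$, so its mean conditional variance is at most $C_1/n$. Its best scalar multiple therefore has Bayes risk at most $\omega/(1+n\omega/C_1)$. Using $\Sigma^*\preceq\omega I$ in (6),
$$
\lambda\omega^2\le\omega\,\mathbb E[u^\top\Sigma^*u]\le\frac{\omega^2}{1+n\omega/C_1}.
$$
Hence $1+n\omega/C_1\le1/\lambda\le(1+n/(p\sigma^2))^2$, and again $\omega\le C/p$.

The bound on $\mathbb E\|\Sigma^*\|^2$ follows from (5) in the first case and from $\|\Sigma^*\|\le\omega$ in the second. ∎

We use the **Gaussian waist inequality** (Gromov, 2003; Klartag, 2017, Theorem 1.1). If $1\le\ell\le p$ and $f:\mathbb R^p\to\mathbb R^\ell$ is continuous, then some level set $\mathcal T$ of $f$ satisfies
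$$
\mathbb P\{\operatorname{dist}(g,\mathcal T)\le t\}\ge\mathbb P\{\|g_{(\ell)}\|\le t\}\qquad\text{for all }t>0, \tag{7}
$$
where $g$ and $g_{(\ell)}$ are standard Gaussian vectors in $\mathbb R^p$ and $\mathbb R^\ell$.

**Lemma 8 (A nearly Gaussian prior on a level set).** *Let $\ell\ge1$, and let $F$ be a continuous map from the unit ball of $\mathbb R^p$ to $\mathbb R^{\ell-1}$. Let $\Omega\succeq0$ have trace $r^2\in(0,1]$, with $\|\Omega\|\le C_2r^2/p$ and $C_2\ell/p\le1/100$. For every $\delta\in(0,1]$ there is a random pair $(\xi,\theta)$ in the range of $\Omega$ such that $F(\theta)$ is constant, $\|\theta\|=r$, and*
$$
\|\theta-\xi\|^2\le2\delta^2\|\Omega\|\ell,\qquad\mathrm{KL}\big(\mathrm{law}(\xi)\,\|\,\mathcal N(0,\Omega)\big)\le2\ell\log(3/\delta)+9C_2\ell.
$$

*Proof.* Write $x=\Omega^{1/2}g$ and apply (7) to
$$
f(g)=\big(\|x\|,\ \|x\|F(rx/\|x\|)\big),
$$
with $f(g)=0$ when $x=0$. This map is continuous because $F$ is bounded.

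Let $r'$ be the value of $\|x\|$ on $\mathcal T$. By (7), $\mathbb E\operatorname{dist}(g,\mathcal T)^2\le\ell$. Since $\mathbb E\|x\|^2=r^2$, the triangle inequality in $L^2$ gives
$$
|r-r'|\le\sqrt{\|\Omega\|\ell}\le r\sqrt{C_2\ell/p}\le r/10.
$$
Thus $a=r/r'$ satisfies $(a^2-1)^2\le9C_2\ell/p\le0.09$.

Let $g'$ have the law of $g$ conditioned on $\operatorname{dist}(g,\mathcal T)\le\delta\sqrt\ell$. By (7), this event has probability at least $\mathbb P(|g_1|\le\delta)^\ell\ge(\delta/3)^\ell$. Let $g''$ be a measurably chosen nearest point to $g'$ in the closed set $\mathcal T$, and set
$$
\xi=a\Omega^{1/2}g',\qquad\theta=a\Omega^{1/2}g''.
$$
The claims about $F(\theta)$, $\|\theta\|$ and $\|\theta-\xi\|$ follow directly.

Let $\mu$ be the law of $ag'$, and write $\gamma_a=\mathcal N(0,a^2I_p)$. Then $\mathrm{KL}(\mu\|\gamma_a)\le\ell\log(3/\delta)$. Donsker–Varadhan, applied to $\log(d\gamma_a/d\gamma_1)$, gives
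$$
\mathrm{KL}(\mu\|\gamma_1)\le2\,\mathrm{KL}(\mu\|\gamma_a)+\log\int\frac{d\gamma_a}{d\gamma_1}\,d\gamma_a.
$$
The last term equals $-\frac p2\log\{1-(a^2-1)^2\}\le9C_2\ell$. Applying $\Omega^{1/2}$ to both laws cannot increase the divergence. ∎

**Lemma 9 (Bayes risk on a level set).** *There is $c_0>0$ with the following property. Let $n\ge1$, $1\le\ell\le c_0p$, and let $F$ be as in Lemma 8. Some prior supported on one level set of $F$ has trial-only Bayes risk at least*
$$
\Phi^*-\frac{C\ell}{n+p}\log\Big(2+\min\Big\{\frac np,\frac p\ell\Big\}\Big).
$$

*Proof.* *Step 1 (Comparison with a Gaussian posterior).* Take a pair from Lemma 8, independent of the design and noise. Denote its two bounds by $\|\theta-\xi\|^2\le\beta^2$ and $\mathrm{KL}\le D$. Generate $y$ from $\theta$.

Fix $W$. Compare the law of $(\xi,y)$ with the model in which $\xi\sim\mathcal N(0,\Omega)$ and $y\mid\xi\sim\mathcal N(W\xi,\sigma^2I)$. By the chain rule and convexity, the divergence is at most
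$$
D_W=D+\frac{\mathbb E[\|W(\theta-\xi)\|^2\mid W]}{2\sigma^2}.
$$
Minkowski's inequality and the fourth-moment bound give $(\mathbb ED_W^2)^{1/2}\le D+Cn\beta^2$.

The chain rule in the other order shows that the mean divergence of $\mathrm{law}(\xi\mid y,W)$ from $\mathcal N(\Lambda_\Omega y,\Sigma_\Omega)$ is at most $D_W$. Donsker–Varadhan with linear functions gives $\|\operatorname{mean}(P)-z\|^2\le2\|\Sigma\|\,\mathrm{KL}(P\|\mathcal N(z,\Sigma))$. Therefore
$$
\mathbb E\big\|\mathbb E[\xi\mid y,W]-\Lambda_\Omega y\big\|^2\le2\,\mathbb E[\|\Sigma_\Omega\|D_W].
$$
The posterior means of $\theta$ and $\xi$ differ by at most $\beta$. By orthogonality, the Bayes risk for $\theta$ equals $\mathbb EQ_\Omega(\theta)-\mathbb E\|\mathbb E[\theta\mid y,W]-\Lambda_\Omega y\|^2$. By Cauchy–Schwarz it is at least
$$
\mathbb EQ_\Omega(\theta)-2\beta^2-4(\mathbb E\|\Sigma_\Omega\|^2)^{1/2}(D+Cn\beta^2). \tag{8}
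$$

*Step 2 (The case $n\le p^2/\ell$).* Choose $\Omega=\Omega^*$ and $\delta^2=p/(n+p)$. Lemma 7(c) permits this choice when $c_0$ is small. Then
$$
\beta^2\le C\ell/(n+p),\qquad D\le C\ell\log(2+n/p).
$$
Lemma 7(a) gives $Q_{\Omega^*}(\theta)=\Phi^*$. Substituting into (8) and using Lemma 7(c) proves the claim.

*Step 3 (The case $n>p^2/\ell$).* Choose $\Omega=tI$ with $t=p/(\ell n)$, and $\delta^2=\ell/p$. Then $\operatorname{tr}\Omega\le1$, $\beta^2=2\ell/n$ and $D\le C\ell\log(2+p/\ell)$. If $c_0\le1/C_0$, then (5) applies.

Since $\mathsf S=\Sigma_\Omega^{-1}-I/t$,
$$
Q_\Omega(\theta)\ge v_\Omega=\mathbb E\operatorname{tr}(\Sigma_\Omega\mathsf S\Sigma_\Omega)=\mathbb E\operatorname{tr}(\Sigma_\Omega-\Sigma_\Omega^2/t).
$$
If $\Omega^*$ is invertible, then $\mathsf S\preceq(\Sigma^*)^{-1}$, so
$$
\Sigma_\Omega\succeq\big((\Sigma^*)^{-1}+I/t\big)^{-1}\succeq\Sigma^*-(\Sigma^*)^2/t.
$$
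The outer inequality extends to singular $\Omega^*$ by continuity. By (5), $Q_\Omega(\theta)\ge\Phi^*-Cp/(n^2t)=\Phi^*-C\ell/n$. Substitution into (8) completes the proof. ∎

*Proof of Theorem 3.* Let $F(\theta)$ be the summary in Lemma 6 of the OS law under $\theta$. It is continuous by dominated convergence. After padding with zeros, its dimension is $\ell-1$ with $K\le\ell\le CK$. If $\ell>c_0p$, then (3) follows from $\Gamma\le1$.

Otherwise take the prior from Lemma 9 and fix $\theta_0$ in its level set. By (4), the OS sample under any $\theta$ in that set is within total variation distance $1/N$ of the OS sample under $\theta_0$.

Project any estimator onto the unit ball, so that its loss is at most 4. Replacing its OS sample by one simulated under $\theta_0$ changes its Bayes risk by at most $4/N\le8/(n+p)$. The result is a randomized trial-only estimator, so Lemma 9 gives
$$
R(n,N)\ge\Phi^*-\frac{CK}{n+p}\log\Big(2+\min\Big\{\frac np,\frac pK\Big\}\Big).
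$$
By Lemma 7, $\Gamma(n,N)\le1-R(n,N)/\Phi^*$ and $\Phi^*\ge cp/(n+p)$. This proves (3). ∎

### A.3 The Matching Examples

Both examples use a rare subgroup whose embedding distribution records the unknown parameters in its Fourier coefficients. In both, $h_0=0$, $j(Z)=Z$ and $V=H$. The OS treatment and outcome follow any fixed conditional law given $(Z,H)$.

For an integer $L\ge1$, take independent variables
$$
Z\sim\mathrm{Unif}[J],\qquad T\sim\mathrm{Bernoulli}(\eta),\qquad h\sim\mathrm{Unif}[-\pi\sqrt L,\pi\sqrt L]^d,
$$
where $\eta=e^{-dL}$. Both $T$ and $h$ are trial-only covariates. Let $\mathcal I\subseteq[J]\times[L]^d$ have $k\ge1$ elements. For $i=(j,\alpha)\in\mathcal I$, set
$$
\omega_i=\alpha/\sqrt L,\qquad g_i=\sqrt2\,\mathbf 1\{Z=j\}\cos(\omega_i^\top h),\qquad\varepsilon=\frac1{3k\sqrt L}.
$$
Given $Z=j$, the functions $g_i$ belonging to stratum $j$ are centred and orthonormal. Also $\varepsilon\|g\|\le1$ and $\mathbb E\exp(\|Th\|^2/\pi^2)\le2$.

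**Lemma 10 (Recovery from Fourier coefficients).** *There is $C_3=C_3(d,s)$ such that the following holds when $L=\lfloor\log N/(4C_3)\rfloor\ge1$ and $J\le N^{1/24}$. Suppose that*
$$
H=h+\varepsilon(\vartheta^\top g)e_1+sG\qquad\text{on }\{T=1\},
$$
*where $\vartheta$ lies in the unit ball of $\mathbb R^{\mathcal I}$. Suppose also that $H$ is symmetric about zero given $Z$ and $T=0$. Then the law of $(Z,H)$ identifies $\vartheta$, and $N$ copies yield an estimator with*
$$
k4^L\,\mathbb E\|\hat\vartheta-\vartheta\|^2\le N^{-1/2}.
$$

*Proof.* For $i=(j,\alpha)$, put $a_i=\eta e^{-s^2\|\omega_i\|^2/2}\omega_{i,1}\varepsilon/(\sqrt2J)$. By symmetry, the group $T=0$ contributes nothing to
$$
q_i(\vartheta):=\frac{\mathbb E[\mathbf 1\{Z=j\}\sin(\omega_i^\top H)]}{a_i}=\frac{\sqrt2}{\omega_{i,1}\varepsilon}\,\mathbb E\big[\sin(\omega_i^\top h+\omega_{i,1}\varepsilon\vartheta^\top g)\mid Z=j\big].
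$$
Differentiating,
$$
\partial_{i'}q_i(\vartheta)=\sqrt2\,\mathbb E\big[\cos(\omega_i^\top h+\omega_{i,1}\varepsilon\vartheta^\top g)\,g_{i'}\mid Z=j\big].
$$
At $\vartheta=0$ this Jacobian is the identity. On the unit ball, Cauchy–Schwarz shows that each entry changes by at most $\sqrt2\,\omega_{i,1}\varepsilon\le\sqrt2/(3k)$. The Jacobian therefore stays within $1/2$ of the identity in operator norm, and
$$
\|q(\vartheta)-q(\vartheta')\|\ge\tfrac12\|\vartheta-\vartheta'\|.
$$
This proves identification.

Let $\hat q$ be the vector of empirical averages, and let $\hat\vartheta$ minimize $\|q(\cdot)-\hat q\|$ over the unit ball. Then $\|\hat\vartheta-\vartheta\|\le4\|\hat q-q(\vartheta)\|$. Using $\|\omega_i\|^2\le dL$ and $\omega_{i,1}\ge L^{-1/2}$,
$$
\mathbb E\|\hat\vartheta-\vartheta\|^2\le\frac{16k}{N\min_ia_i^2}\le\frac{288\,J^2k^3L^2e^{(2+s^2)dL}}N.
$$
Since $k\le JL^d$, multiplying by $k4^L$ gives at most $J^6e^{C_3L}/N$ for a suitable $C_3$. This is at most $N^{-1/2}$. ∎

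We use this value of $L$ below. For large $N$ it is of order $\log N$.

*Proof of Theorem 2.* Take $\mathcal I=[J]\times[L]^d$. Index the family by sign arrays $z\in\{-1,1\}^{\mathcal I\times[L]}$, which have $kL=JL^{d+1}$ entries. Define
$$
\vartheta(z)_i=k^{-1/2}\sum_{l=1}^L2^{-l}z_{i,l}.
$$
These vectors lie in the unit ball, and distinct ones are at least $2^{1-L}/\sqrt k$ apart.

Add two independent trial-only covariates: a fair sign $\zeta$ and an index $E$ uniform on $\mathcal I\times[L]$. Set
$$
\phi_z(X)=T\{h+\varepsilon(\vartheta(z)^\top g)e_1\}+(1-T)\zeta z_Ee_1.
$$
Since $\|\phi_z(X)\|\le\|Th\|+1$, Assumption 2 holds with $\kappa=7$. In the trial, let $A$ be an independent fair sign and let $Y\in\{-1,1\}$ have conditional mean
$$
A\lambda\operatorname{clip}_{[-1,1]}(\phi_{z,1}(X)),\qquad\lambda^2=\min\{1,kL/(4m)\}.
$$

*The OS estimator.* Decode $z$ by rounding $\hat\vartheta$ to the nearest $\vartheta(z)$. By Lemma 10 and Markov's inequality, this fails with probability at most $N^{-1/2}$. The resulting CATE risk is at most $16\lambda^2N^{-1/2}\le\lambda^2/2$ for large $N$.

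*Trial-only estimators.* Draw $z$ uniformly and let $\mathcal D$ be the $m$ trial units. A sign with mean $x$ has divergence between $x^2/2$ and $x^2$ from a fair sign. Since the entries of $z$ are independent, the mutual informations satisfy
$$
\frac12\sum_e\mathbb E\big(\mathbb E[z_e\mid\mathcal D]\big)^2\le\sum_eI(z_e;\mathcal D)\le I(z;\mathcal D)\le m\lambda^2\le\frac{kL}4.
$$
The expected posterior variance of an entry, averaged over entries, is therefore at least $1/2$. On $\{T=0\}$ we have $\tau^r(X)=2\lambda\zeta z_E$, so the Bayes risk is at least $2(1-\eta)\lambda^2\ge\lambda^2$.

The two risks differ by at least $\lambda^2/2$, which proves the theorem. ∎

*Proof of Theorem 4.* *Step 1 (The model).* Take $k=\min(p,JL^d)$. Identify $\mathcal I$ with the first $k$ coordinates of $\mathbb R^p$, and put $g_i=0$ for $i>k$. Add independent trial-only covariates $\zeta_1,\dots,\zeta_p\sim\mathcal N(0,1)$, and define
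$$
w_i=T\varepsilon g_i+(1-T)\sqrt{v_i}\,\zeta_i,\qquad\phi_\theta=Th+(\theta^\top w)e_1.
$$
Choose $v_i\in[1,2]$ so that $\mathbb Ew_i^2=1$. Then $\mathbb E[ww^\top]=I$.

Consider the Orlicz norm $\inf\{t:\mathbb E\exp(|\cdot|^2/t^2)\le2\}$. For a unit vector $u$, the bounded and Gaussian parts of $u^\top w$ have norms at most $1/\sqrt{\log2}$ and $\sqrt{16/3}$. The variable $\|Th\|$ has norm at most $\pi$. These three numbers sum to less than 7, so Assumption 4 holds with $\kappa=7$. Lemma 10 applies with $\vartheta=\theta_{\mathcal I}$.

For large $p$, Lemma 9 with $\ell=1$ gives
$$
R(n,0)\ge\Phi^*-\frac{C\log(2+\min\{n/p,p\})}{n+p}. \tag{9}
$$

*Step 2 (Part (b)).* If $p\le cK$ with $c$ small, then $k=p$. Lemma 10 gives identification and $R(n,N)\le R(0,N)\le N^{-1/2}$. For large $p$, (9) and Lemma 7(b) give
$$
R(n,0)\ge\frac{\Phi^*}2\ge\frac1{2(1+n/\sigma^2)}.
$$
This is at least $2N^{-1/2}$ when $n\le N^{1/4}$ and $N$ is large.

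*Step 3 (An estimator for part (a)).* Use primes for the last $p-k$ coordinates. Let $\Lambda'$, $\Sigma'$ and $\Phi'$ be the quantities of Section A.2 for the design $W'$ and prior covariance $I/(p-k)$. If $k=p$, set $\Phi'=0$ and omit this block.

The law of $w'$ is rotation invariant, so the corresponding bias matrix is a multiple of the identity. If $\theta_{\mathcal I}$ were known, $\Lambda'(y-W_{\mathcal I}\theta_{\mathcal I})$ would therefore have risk at most $\Phi'$.

Use the OS estimate $\hat\theta_{\mathcal I}$ in its place. Given $W'$, the subgroup indicators, the noise and the OS, the rows of $W_{\mathcal I}$ are independent and centred, with covariance at most $2I$. The substitution therefore adds at most
$$
2\,\mathbb E\|\hat\theta_{\mathcal I}-\theta_{\mathcal I}\|^2\;\mathbb E\|\Lambda'\|_F^2
$$
to the risk. Since $\sigma^2\mathbb E\|\Lambda'\|_F^2\le\Phi'\le1$, we obtain
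$$
R(n,N)\le\Phi'+CN^{-1/2}. \tag{10}
$$

*Step 4 (Comparison).* A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. Together with Jensen's inequality, this gives
$$
\Phi^*\ge\mathbb E\operatorname{tr}(pI+\mathsf S)^{-1}\ge\frac{k}{p+n/\sigma^2}+\mathbb E\operatorname{tr}(pI+\mathsf S')^{-1}.
$$
By the resolvent identity and (5), the last term is at least $\Phi'-kp\,\mathbb E\|\Sigma'\|^2\ge\Phi'-Ckp/n^2$. Hence $\Phi^*-\Phi'\ge k\sigma^2/(2n)$ when $n/p$ exceeds a large constant. Combining this with (9) and (10),
$$
n\{R(n,0)-R(n,N)\}\ge\frac{k\sigma^2}2-C\log(2+\min\{n/p,p\})-CnN^{-1/2}.
$$

If $k=p$, the logarithm is at most $\log(2+k)$. Otherwise $k\ge L$, and the logarithm is at most $\log3+c\log N$. Choose $c\le1/24$ small enough, and then take $p$ and $N$ large. In both cases the right side is at least $k\sigma^2/4$.

Finally, $R(n,0)\le\Phi^*\le Cp/n$ by Lemma 7. Thus $\Gamma(n,N)\ge ck/p$, which proves (a). ∎

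*Proof of Corollary 5.* The function $x\log(2+1/x)$ tends to zero with $x$. By (3), $\Gamma\ge\gamma$ therefore forces $K/p$ to exceed a positive constant depending on $\gamma$. This gives (a). Part (b) follows from Theorem 4(b). Part (c) combines Theorem 4(a) with (3) and $\Gamma\le1$. ∎

**Remark (Noiseless embeddings).** Suppose $s=0$. In the linear example, take $J=1$, $k=L=p$ and $\eta=1/2$, with $h$ uniform on $[-\pi,\pi]^d$, $\omega_i=\alpha$ and $\varepsilon=1/(3p^2)$. The constant $\kappa$ now depends only on $d$. The Jacobian bound in Lemma 10 is unchanged, and $a_i\ge\varepsilon/(2\sqrt2)$. The same estimator then gives $R(0,N)\le Cp^5/N$.
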